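# The cost of symmetry constraints in the extended Ritz method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended Ritz method replaces an admissible set by its intersection with the linear combinations of $n$ elements of a given set. The error estimates of Kůrková and Sanguineti require the admissible set to contain a ball of radius $r>0$ about zero, and at fixed accuracy they call for order $r^{-2}$ terms. We determine how far this can be improved for trigonometric polynomials with free frequencies, when the admissible functions of $d$ variables are those within distance $r\in[0,1]$ of being symmetric. In the worst case over exchangeable probability measures and symmetric solutions of variation at most one, the number of terms needed for a fixed small $\mathcal L_2$-error is of order $\min\{r^{-2},d^{\Theta(\sqrt d)}\}$. For exact symmetry, the lower bound extends to one-hidden-layer networks with arbitrary locally bounded activations and unrestricted weights. For sigmoidal networks and symmetric solutions of polynomially bounded Barron norm, $\exp(d^{1/2+o(1)})$ units suffice at fixed accuracy.

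## 1 Introduction

In optimization problems with many interchangeable components, such as agents or particles, admissible solutions should not depend on how the components are numbered. One approach to such problems is the extended Ritz method [18]. It minimizes a functional over $M\cap\operatorname{span}_nG$, where $M$ is the admissible set and $\operatorname{span}_nG$ consists of the linear combinations of $n$ elements of a set $G$.

Kůrková and Sanguineti [12, Theorem 4.2 and Corollary 6.3] estimated its error. Let $G$ lie in the unit ball of a Hilbert space, and let $M$ be closed, convex, and contain the ball of radius $r$ about zero. Then the distance of an argminimum $g^o$ from $M\cap\operatorname{span}_nG$ is at most
$$\Big(1+\frac{\|g^o\|}{r}\Big)\frac{\|g^o\|_G}{\sqrt n},\tag{1.1}$$
where $\|\cdot\|_G$ is the $G$-variation. The symmetric functions of $d$ variables form a subspace, so (1.1) does not apply to them. One can symmetrize an unconstrained approximant, but this multiplies the number of terms by as much as $d!$.

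In this paper, we find the worst-case cost of exact and approximate symmetry for cosines with free frequencies. At fixed accuracy, the order $r^{-2}$ given by (1.1) is necessary until $r$ falls to $d^{-\Theta(\sqrt d)}$. From there on, $d^{\Theta(\sqrt d)}$ terms are necessary and sufficient, even for $r=0$. The main step is a uniform approximation of symmetrized exponentials by exponential sums whose frequency vectors are constant outside $O(\sqrt d)$ coordinates.

Invariant shallow networks have been classified in [1], and the cost of their symmetric families of hyperplanes is studied in [7]. Other models of the cost of symmetry appear in [8], [19], and [20]. The closest antecedent of our lower bounds is the degree needed to approximate the OR function [5], [13]. For exactly symmetric Walsh polynomials, the lower bound is essentially a restatement of that result. We extend it to free frequencies, approximate symmetry, and arbitrary ridge functions. We know of no earlier counterpart of the upper bound for free frequencies. Its exponent was suggested by quantum mean estimation [11], although the proof uses only complex analysis and probability.

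The paper is organized as follows. Section 2 collects known tools, and Section 3 formulates the problem. Sections 4 and 5 prove the lower and upper bounds. Sections 6 and 7 apply them to approximate optimization and to perceptron networks. Section 8 discusses their scope.

## 2 Preliminaries

We write $[d]=\{1,\dots,d\}$ with $d\ge2$, and $m=\lfloor d/2\rfloor$. Logarithms are natural. Unless stated otherwise, $c,C$ are positive absolute constants that may change between occurrences.

The *$G$-variation* $\|\cdot\|_G$ is the Minkowski functional of the closed convex hull of $G\cup-G$. We use the Maurey–Jones–Barron theorem in the following form [3], [12, Theorem 3.1].

**Theorem 2.1** *Let $G$ be a subset of the unit ball of a Hilbert space. Then $\operatorname{dist}(f,\operatorname{span}_nG)\le\|f\|_G/\sqrt n$ for all $f$ and $n$.*

Let $1_0$ be the indicator of the origin of a Boolean cube. The next theorem is due to Nisan and Szegedy [13] for fixed error and to Buhrman et al. [5] in general; see also [17].

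**Theorem 2.2** *Let $2^{-m}\le\eta\le1/3$. A real polynomial that differs from $1_0$ by at most $\eta$ on $\{0,1\}^m$ has degree at least $c\sqrt{m\log(1/\eta)}$.*

We also need an inequality of Carlen, Lieb, and Loss [6] in a block form (see [4]). We recall its semigroup proof.

**Proposition 2.3** *Let $\sigma$ be a uniformly random permutation of $[d]$. Let the sets $I_h\subset[d]$ be disjoint, and let $f_h(\sigma)$ depend only on $\sigma|_{I_h}$. Then*
$$\mathbb E\prod_h|f_h|\le\prod_h(\mathbb E|f_h|^2)^{1/2}.$$

**Proof.** We may assume $|f_h|>0$. Put $\Delta u(\sigma)=\sum_\tau(u(\sigma\tau)-u(\sigma))$, where $\tau$ ranges over transpositions, and let $u_h=e^{t\Delta}|f_h|^2$. As $\sum_\tau u(\sigma\tau)=\sum_\tau u(\tau\sigma)$, the function $u_h$ still depends only on $\sigma|_{I_h}$.

For each $\tau$, at most two of the ratios $u_h(\sigma\tau)/u_h(\sigma)$ differ from one. With $U=\prod_h\sqrt{u_h}$, the arithmetic–geometric mean inequality therefore gives
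$$\frac d{dt}\mathbb EU=\sum_\tau\mathbb E\Big[\frac U2\sum_h\Big(\frac{u_h(\sigma\tau)}{u_h(\sigma)}-1\Big)\Big]\ge\sum_\tau\mathbb E\,[U(\sigma\tau)-U(\sigma)]=0.$$
Comparing $t=0$ with $t\to\infty$ proves the inequality. □

On $\mathbb C^d$ we put $\|z\|_*^2=d^{-1}\sum_j|z_j|^2$, $\operatorname{av}z=d^{-1}\sum_jz_j$, and $\mathbf 1=(1,\dots,1)$. The normalized permanent is $\operatorname{per}(v_1,\dots,v_d)=\mathbb E\prod_l(v_l)_{\sigma(l)}$. By Proposition 2.3,
$$|\operatorname{per}(v_1,\dots,v_d)|\le\prod_l\|v_l\|_*.\tag{2.1}$$

## 3 Symmetry constraints and the extended Ritz method

Let $\mu$ be an *exchangeable* probability measure on $\mathbb R^d$, that is, one invariant under permutations of the coordinates. Let $\|\cdot\|$ be the norm of $\mathcal L_2(\mu)$. The average $Sf$ of $f$ over all such permutations is its orthogonal projection onto the symmetric functions. For $r\ge0$, set
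$$M_r=\{f:\|f-Sf\|\le r\},\qquad F=\{\cos(w\cdot x+\theta):w\in\mathbb R^d,\ \theta\in\mathbb R\}.$$
The set $M_r$ is closed and convex and contains the ball of radius $r$ about zero.

Define $N(d,\varepsilon,r)$ as the least $n$ such that
$$\operatorname{dist}(g^o,M_r\cap\operatorname{span}_nF)\le\varepsilon$$
for every exchangeable $\mu$ and every $g^o\in M_0$ with $\|g^o\|_F\le1$. This is the number of terms that the extended Ritz method needs, in the worst case, for the functionals $\|\cdot-g^o\|$.

The estimate (1.1) gives $N\le\lceil(1+1/r)^2\varepsilon^{-2}\rceil$. Symmetrization and Theorem 2.1 give $N\le d!\,\lceil\varepsilon^{-2}\rceil$.

Our main example is
$$g^*(x)=\prod_{l=1}^d\cos^2(\pi x_l).$$
It equals $\mathbb E\cos(w\cdot x)$, where the $w_l$ are independent and take the values $0,2\pi,-2\pi$ with probabilities $\frac12,\frac14,\frac14$. Hence $\|g^*\|_F\le1$.

## 4 Lower bounds on the number of terms

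We first put Theorem 2.2 in dual form.

**Lemma 4.1** *Let $3\le L\le d/4$ and $\varepsilon=e^{-L}$. There are $k\in[m]$ and $\psi:\{0,1\}^m\to\mathbb R$ such that the following hold:*

*(i) $\binom mk\ge(d/L)^{c\sqrt{dL}}$;*

*(ii) $\sum_t|\psi(t)|=1$ and $\psi(0)>6\varepsilon$;*

*(iii) $\psi$ is orthogonal to all polynomials of degree less than $k$.*

**Proof.** We have $2^{-m}\le6\varepsilon\le1/3$ and $\log(1/(6\varepsilon))\ge L/3$. By Theorem 2.2, approximating $1_0$ within $6\varepsilon$ requires degree at least $k=\lceil c_1\sqrt{dL}\rceil$, for an absolute constant $c_1\in(0,1/6]$. Duality between $\ell_1$ and $\ell_\infty$ gives (ii) and (iii).

As $\sqrt{dL}\ge6$, we have $k\le\sqrt{dL}/3$. Since $m\ge d/3$, it follows that $\binom mk\ge(m/k)^k\ge(d/L)^{k/2}$. □

**Theorem 4.2** *Let $3\le L\le d/4$, $\varepsilon=e^{-L}$, and $r\ge0$. Then*
$$N(d,\varepsilon,r)\ge\tfrac14\min\big\{\varepsilon^2r^{-2},\ (d/L)^{c\sqrt{dL}}\big\}.$$

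**Proof.** Take $k,\psi$ from Lemma 4.1 and put $n=N(d,\varepsilon,r)$. It suffices to show that $4n\le\binom mk$ implies $nr^2>\varepsilon^2/2$.

For $t\in\{0,1\}^m$, let $z(t)=(t_1,t_1,\dots,t_m,t_m)$, followed by a zero if $d$ is odd. Let $\mu_0$ be the average of the uniform measure on $\{0,1\}^d$ and the symmetrization of the measure with masses $|\psi(t)|$ at the points $z(t)$.

*Reduction to Walsh polynomials.* Let $\mu_R$ be the law of $z/2+W$, where $z$ has law $\mu_0$ and $W$ is independent and uniform on $[R]^d$. This measure is exchangeable, and $g^*(z/2+W)=1_0(z)$. So in $\mathcal L_2(\mu_R)$ there is $p_R\in M_r\cap\operatorname{span}_nF$ with $\|p_R-g^*\|\le2\varepsilon$.

Put $f_R(z)=\mathbb E_W\,p_R(z/2+W)$. For every $z\in\{0,1\}^d$,
$$\mathbb E_W\,p_R(z/2+W)^2\le2^{d+1}\|p_R\|^2\le2^{d+3}.\tag{4.1}$$
Thus $f_R$ has a limit point $f$ as $R\to\infty$. Averaging over $W$ commutes with $S$, so Jensen's inequality gives
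$$\|f-1_0\|_{\mathcal L_2(\mu_0)}\le2\varepsilon,\qquad\|f-Sf\|_{\mathcal L_2(\mu_0)}\le r.\tag{4.2}$$

Let $W'$ be uniform on $[R-1]^d$. By the addition formula for the cosine, the matrix
$$Q_R(u,v)=\mathbb E\,p_R\big((u+v)/2+W'\big),\qquad u,v\in\{0,1\}^d,$$
has rank at most $2n$. Write $u+v=(u\oplus v)+2e$, where $\oplus$ is addition modulo two and $e\in\{0,1\}^d$. The density of $W'+e$ with respect to the law of $W$ tends to one in mean square. By (4.1), $Q_R(u,v)-f_R(u\oplus v)\to0$.

Hence the matrix $(f(u\oplus v))$ has rank at most $2n$. Equivalently, $f$ has at most $2n$ nonzero Walsh coefficients.

*Use of approximate symmetry.* Let $f_j$ be the part of $f$ of Walsh degree $j$, and let $\|\cdot\|_2$ refer to the uniform probability measure. The operator $S$ replaces the coefficients of $f_j$ by their mean. For $k\le j\le d-k$ we have $\binom dj\ge4n$, so the Cauchy–Schwarz inequality gives $\|Sf_j\|_2^2\le\frac12\|f_j\|_2^2$.

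Put $f'=\sum_{j=k}^{d-k}f_j$. Then $\|f'\|_2^2\le2\|f-Sf\|_2^2\le4r^2$ by (4.2). As $f'$ has at most $2n$ terms,
$$\|Sf'\|_\infty\le\|f'\|_\infty\le r\sqrt{8n}.$$

A subset of $[d]$ of size less than $k$ or greater than $d-k$ splits fewer than $k$ of the pairs $\{2h-1,2h\}$. Therefore $S(f-f')(z(t))$ has degree less than $k$ in $t$. Lemma 4.1 and (4.2) now give
$$6\varepsilon<\psi(0)\le\sum_t|\psi(t)|\,|(1_0-Sf)(z(t))|+\|Sf'\|_\infty\le4\varepsilon+r\sqrt{8n}.$$
Thus $nr^2>\varepsilon^2/2$. □

## 5 Upper bounds on the number of terms

Write $e_w(x)=e^{iw\cdot x}$. Let $A$ be the Banach algebra of series $P=\sum c_we_w$ with $\|P\|_A=\sum|c_w|<\infty$. For $J\subset[d]$, let $A_J$ be the closed subalgebra of series whose frequencies vanish outside $J$.

Call $w$ *$K$-flat* if all but at most $K$ of its coordinates are equal. Such a vector has at most $d^K$ distinct permutations. Our aim is to approximate $Se_w$, for an arbitrary $w$, using only flat frequencies.

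Fix $w$. For a *reference pair* $\rho=(j_0,l_0)\in[d]^2$, define
$$u_l^\rho(x)=\big(e^{i(w_j-w_{j_0})(x_l-x_{l_0})}\big)_{j\in[d]},\qquad D_{\rho,l}=\|u_l^\rho-\mathbf 1\|_*^2,\qquad D_\rho=\sum_lD_{\rho,l}.$$
Expanding the exponents gives
$$Se_w=\chi_\rho\operatorname{per}(u_1^\rho,\dots,u_d^\rho),\qquad\chi_\rho(x)=\exp\Big(iw_{j_0}\sum_lx_l+ix_{l_0}\sum_j(w_j-w_{j_0})\Big).\tag{5.1}$$

The first lemma shows that $Se_w$ is negligible unless most reference pairs have small $D_\rho$. Bounds of this form are due to Roos [15].

**Lemma 5.1** *Let $\bar D=d^{-2}\sum_\rho D_\rho$. Then $|Se_w(x)|\le e^{-\bar D(x)/24}$ for all $x$.*

**Proof.** For independent uniformly random permutations $\sigma,\sigma'$,
$$Se_w(x)=\mathbb E\exp\Big(i\sum_lw_{\sigma(l)}x_{\sigma'(l)}\Big).$$
For $h\in[m]$, put $\theta_h=(w_{\sigma(2h-1)}-w_{\sigma(2h)})(x_{\sigma'(2h-1)}-x_{\sigma'(2h)})$. Average over the exchanges of $\sigma(2h-1)$ with $\sigma(2h)$, and then apply Proposition 2.3 first in $\sigma$ and then in $\sigma'$. This gives
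$$|Se_w(x)|\le\mathbb E\prod_h|\cos(\theta_h/2)|\le\Big(1-\tfrac14\mathbb E|e^{i\theta_1}-1|^2\Big)^{m/2}.$$
Terms with $j=j_0$ or $l=l_0$ contribute nothing to $\bar D$, so $\mathbb E|e^{i\theta_1}-1|^2\ge\bar D/d$. Finally, $m\ge d/3$. □

The second lemma is the source of the exponent $\sqrt d$. It says that a permanent whose columns are damped away from $\mathbf 1$ is close to a sum of terms that each involve few columns.

**Lemma 5.2** *Let $k\in[d]$ and $J\subset[d]$. For $l\in[d]$, let $v_l=t_lu_l:\mathbb R^d\to\mathbb C^d$, where pointwise*
$$\|u_l\|_*=1,\qquad0\le t_l\le\exp(-\|u_l-\mathbf 1\|_*^2).$$
*Suppose that every coordinate of $v_l$ lies in the unit ball of $A_{J\cup\{l\}}$. Then there is $P\in A$ such that the following hold:*

*(i) $\sup|\operatorname{per}(v_1,\dots,v_d)-P|\le\exp(-k^2/(2592d))$;*

*(ii) every frequency of $P$ has fewer than $k$ nonzero coordinates outside $J$;*

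*(iii) $\|P\|_A\le d^{Ck}$.*

**Proof.** (i) Put $\delta=k/(72d)$, $a=1-\delta$, and $b=\sqrt{1-a^2}$. The map
$$\Theta(z)=\frac{a\mathbf 1-bz-(1-b)(\operatorname{av}z)\mathbf 1}{1-a\operatorname{av}z}$$
is holomorphic near the closed unit ball of $\|\cdot\|_*$. It is an involution of that ball and satisfies [16, Theorem 2.2.2]
$$1-\|\Theta(z)\|_*^2=\frac{(1-a^2)(1-\|z\|_*^2)}{|1-a\operatorname{av}z|^2}.\tag{5.2}$$

Set $z_l=\Theta((1-\delta^2)v_l)$. Fix $x$ and $l$, and write $t=(1-\delta^2)t_l$. Then $\delta\le\sqrt{1-t}$ and
$$t^2\|u_l-\mathbf 1\|_*^2\le t^2\log(1/t)\le1-t.$$
Consequently,
$$|1-a\operatorname{av}(tu_l)|\le\delta+(1-t)+t\|u_l-\mathbf 1\|_*\le3\sqrt{1-t}.$$
By (5.2), $1-\|z_l\|_*^2\ge\delta/9$. So $\|z_l\|_*\le1/R$, where $R=e^{\delta/18}$.

Consider
$$\Pi(\zeta)=\operatorname{per}\big(\Theta(\zeta z_1),\dots,\Theta(\zeta z_d)\big)=\sum_{\nu\ge0}\Pi_\nu\zeta^\nu.$$
For every $x$, this function is holomorphic near the disc $|\zeta|\le R$, and by (2.1) it is bounded by one on that disc. Moreover, $\Pi(1)=(1-\delta^2)^d\operatorname{per}(v_1,\dots,v_d)$.

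We truncate the series with Babenko's multipliers [2]:
$$P_0=\sum_{\nu<k}(1-R^{2(\nu-k)})\Pi_\nu,\qquad P=(1-\delta^2)^{-d}P_0.$$
Comparison of coefficients gives
$$\Pi(1)-P_0=\frac{R^{-k}}{2\pi}\int_0^{2\pi}\Pi(Re^{i\theta})e^{-ik\theta}\sum_{\nu\in\mathbb Z}R^{-|\nu|}e^{i\nu\theta}\,d\theta.$$
The last sum is a Poisson kernel, so $|\Pi(1)-P_0|\le R^{-k}$. The error of $P$ is therefore at most
$$\exp(2\delta^2d-k\delta/18)=\exp(-k^2/(2592d)).$$

(ii) The power series $\Theta(\zeta z_l)$ has constant term $a\mathbf 1$, which does not depend on $x$. Its other coefficients have coordinates in $A_{J\cup\{l\}}$. By multilinearity, $\Pi_\nu$ is a sum of terms that each involve at most $\nu$ of the functions $z_l$.

(iii) Expanding the denominator of $\Theta$ in a geometric series shows that each coordinate of $z_l$ has $A$-norm at most $2/\delta$. Thus $\sum_\nu\|\Pi_\nu\|_A\zeta^\nu$ is majorized coefficientwise by
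$$\Big(\frac{1+2\zeta/\delta}{1-2\zeta/\delta}\Big)^d.$$
At $\zeta=\delta/(4d)$ this is at most three. Hence $\|\Pi_\nu\|_A\le3(4d/\delta)^\nu\le3(288d^2)^\nu$. As $(1-\delta^2)^{-d}\le e^k$, (iii) follows. □

To use Lemma 5.2, we must insert a damping factor $e^{-D_\rho}$ into (5.1) for a good reference pair, and which pairs are good depends on $x$. The third lemma provides an approximate partition of unity for this purpose. Its proof uses median elimination [9], applied to the problem of finding a biased coin studied in [10].

**Lemma 5.3** *Let $q=2^s$ with $s\ge1$, $\Lambda=2^{18}q$, and $T=720s^3q+6\Lambda$. There is a polynomial $Z(y_1,\dots,y_q)$ such that the following hold:*

*(i) the absolute values of its coefficients sum to at most $3^T$, and each of its monomials is divisible by some $y_h^\Lambda$;*

*(ii) $0\le Z\le1$ on $[0,1]^q$;*

*(iii) $Z(y)\ge1-2e^{-q}$ if $y\in[0,1]^q$ has at least $3q/4$ coordinates that are at least $2/3$.*

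**Proof.** Regard $y_h$ as the probability of heads of coin $h$, and perform $s$ rounds. In a round with $q'$ surviving coins, toss each of them $720s^2q/q'$ times and keep the half with the most heads, breaking ties by index. Then toss the last survivor $6\Lambda$ times. Let $Z(y)$ be the probability that these final tosses contain at least $\Lambda$ heads. This gives (ii).

There are $T$ tosses in total. The probability of a sequence of outcomes is a product of $T$ factors of the form $y_h$ or $1-y_h$. For a successful sequence, this product is divisible by some $y_h^\Lambda$. Summing $2^{\text{number of tails}}$ over all sequences gives $3^T$, which proves (i).

For (iii), call a coin *misjudged* in a round if its frequency of heads differs from $y_h$ by more than $1/(6s)$. By Hoeffding's inequality, this has conditional probability at most $2e^{-40q/q'}$. The probability that at least $q'/8$ coins are misjudged is thus at most
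$$2^{q'}(2e^{-40q/q'})^{q'/8}\le e^{-4q}.$$

Suppose that fewer are misjudged and that at least three quarters of the $q'$ coins have $y_h\ge\theta$. Then more than half have frequency at least $\theta-1/(6s)$, and so does every retained coin. Hence at least three quarters of the retained coins have $y_h\ge\theta-1/(3s)$.

By induction, the last survivor has $y_h\ge1/3$, except with probability $se^{-4q}\le e^{-q}$. It then fails the final test with probability at most $e^{-\Lambda/3}\le e^{-q}$. □

Combining the three lemmas, we obtain the following theorem.

**Theorem 5.4** *Let $q=2^s$ with $s\ge1$. There is $K\le C\sqrt{dqs^3}$ such that, for every $w\in\mathbb R^d$, some $P\in A$ with only $K$-flat frequencies satisfies*
$$\sup_{\mathbb R^d}|Se_w-P|\le4e^{-q},\qquad\|P\|_A\le d^{CK}.$$

**Proof.** Take $\Lambda,T,Z$ from Lemma 5.3, and put $k=\lceil\sqrt{2592d(2T+q)}\rceil$ and $K=2k$. If $k>d$, take $P=Se_w$. Otherwise $q\le T\le k$, because $k^2\ge dT$.

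Draw reference pairs $\rho_1,\dots,\rho_q$ independently and uniformly. Define
$$y_h(x)=e^{-D_{\rho_h}(x)/\Lambda},\qquad\bar Z(x)=\mathbb E\,Z(y(x))\in[0,1].$$
We claim that
$$\sup|Se_w-\bar Z\,Se_w|\le3e^{-q}.\tag{5.3}$$
Where $\bar D(x)>24q$, this follows from Lemma 5.1. Elsewhere, Markov's inequality shows that $y_h(x)\ge e^{-3/8}>2/3$, except with probability at most $2^{-12}$. More than $q/4$ exceptions occur with probability at most $2^q2^{-3q}\le e^{-q}$. Lemma 5.3(iii) then gives $\bar Z(x)\ge1-3e^{-q}$, which proves (5.3).

By Lemma 5.3(i), $\bar Z\,Se_w$ is a finite linear combination, with absolute coefficient sum at most $3^T$, of functions
$$\exp\Big(-\sum_h\beta_hD_{\rho_h}\Big)Se_w,\qquad\beta_h\ge0,\quad\max_h\beta_h\ge1.\tag{5.4}$$
Consider one of them, and let $\rho$ be a pair whose coefficient $\beta_h$ is at least one. By (5.1), this function equals
$$\chi_\rho\operatorname{per}(t_1u_1^\rho,\dots,t_du_d^\rho),\qquad t_l=\exp\Big(-\sum_h\beta_hD_{\rho_h,l}\Big)\le e^{-D_{\rho,l}}.$$

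Let $J$ consist of the second indices of $\rho_1,\dots,\rho_q$. Each $D_{\rho_h,l}$ has the form $2-2E$, where $E\in A_{J\cup\{l\}}$ is an average of cosines. Hence
$$\|e^{-\beta_hD_{\rho_h,l}}\|_A\le e^{-2\beta_h}e^{2\beta_h}=1,$$
and Lemma 5.2 applies. After multiplication by $\chi_\rho$, its approximant has only $(k+q)$-flat frequencies.

Replace each function (5.4) by this approximant. The added error is at most $3^Te^{-2T-q}\le e^{-q}$, and the total $A$-norm is at most $3^Td^{Ck}\le d^{CK}$. □

**Theorem 5.5** *Let $3\le L\le d$, $\varepsilon=e^{-L}$, $\mu$ be exchangeable, and $g^o\in M_0$ with $\|g^o\|_F\le1$. Then there is an everywhere symmetric $p\in\operatorname{span}_nF$ with $\|p-g^o\|\le\varepsilon$ and*
$$n\le d^{\,C\sqrt{dL}\,(\log L)^{3/2}}.\tag{5.5}$$

**Proof.** Choose a power of two $q\in[L+3,2L+6)$, so that $4e^{-q}<\varepsilon/4$. Choose a finite convex combination $g$ of elements of $F$ with $\|g-g^o\|\le\varepsilon/4$. Then also $\|Sg-g^o\|\le\varepsilon/4$.

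In $Sg$, replace each term $\operatorname{Re}(e^{i\theta}Se_w)$ by $\operatorname{Re}(e^{i\theta}SP)$, with $P$ from Theorem 5.4. The resulting function $f$ satisfies $\sup|f-Sg|\le\varepsilon/4$. Its variation with respect to
$$F_K=\{S\cos(w\cdot x+\theta):w\text{ is }K\text{-flat},\ \theta\in\mathbb R\}$$
is at most $B=d^{CK}$. By Theorem 2.1, a combination of $\lceil16B^2/\varepsilon^2\rceil$ elements of $F_K$ lies within $\varepsilon/2$ of $f$. Each of them consists of at most $d^K$ cosines. As $L\le\sqrt{dL}$, (5.5) follows. □

## 6 Application to approximate optimization

Theorems 4.2 and 5.5, together with (1.1), give the result announced in the introduction.

**Corollary 6.1** *Let $0<\varepsilon\le e^{-3}$. There are $c,C>0$, depending only on $\varepsilon$, such that for all $d\ge4\log(1/\varepsilon)$ and $r\in[0,1]$,*
$$c\min\{r^{-2},d^{\,c\sqrt d}\}\le N(d,\varepsilon,r)\le C\min\{r^{-2},d^{\,C\sqrt d}\}.$$

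So the factor $1/r$ in (1.1) cannot be replaced by a dimension-independent $o(1/r)$, and the interior-point hypothesis of [12] cannot be exchanged for a factor polynomial in $d$. For symmetric argminima, the following estimate holds without that hypothesis.

**Corollary 6.2** *Let $\mu$ be exchangeable, $r\ge0$, and $3\le L\le d$. Let $\Phi:\mathcal L_2(\mu)\to\mathbb R$ attain its minimum over $M_r$ at $g^o\in M_0$, with $\|g^o\|_F<\infty$, and let $\alpha$ be its modulus of continuity at $g^o$. Let $n$ be at least the right-hand side of (5.5). If $g_n$ minimizes $\Phi$ over $M_r\cap\operatorname{span}_nF$ to within $\varepsilon_n$, then*
$$\Phi(g_n)-\Phi(g^o)\le\alpha(e^{-L}\|g^o\|_F)+\varepsilon_n.$$

**Proof.** By homogeneity, Theorem 5.5 gives $p\in M_0\cap\operatorname{span}_nF$ with $\|p-g^o\|\le e^{-L}\|g^o\|_F$. Now use $\Phi(g_n)\le\Phi(p)+\varepsilon_n$. □

## 7 Application to perceptron networks

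A *ridge function* is a function $\phi(w\cdot x)$ with $\phi$ Borel measurable and locally bounded. For exact symmetry, the lower bound survives even if every unit has its own activation $\phi$. The proof uses the method of partial derivatives [14].

Besides $g^*$, we consider $g^{**}(x)=\mathbb P(|\xi\cdot x|\le\varepsilon/2)$, where $\xi$ is a standard Gaussian vector. This function is continuous and symmetric, and its variation with respect to indicators of half-spaces is at most two.

**Theorem 7.1** *Let $3\le L\le d/4$, $\varepsilon=e^{-L}$, and $g^o\in\{g^*,g^{**}\}$. There is an exchangeable probability measure with a smooth positive density on $[-1,1]^d$ such that $\|p-g^o\|>\varepsilon$ for every $p\in M_0$ that is a sum of fewer than $(d/L)^{c\sqrt{dL}}$ ridge functions.*

**Proof.** Take $k,\psi$ from Lemma 4.1. Put $x(t)=\frac12(t_1,-t_1,\dots,t_m,-t_m)$, followed by a zero if $d$ is odd. Both choices of $g^o$ satisfy $|g^o(x(t))-1_0(t)|\le\varepsilon$ on $\{0,1\}^m$.

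Choose a smooth, even, symmetric probability density $\kappa$, supported in $[-\frac14,\frac14]^d$, such that $|g^o*\kappa-g^o|\le\varepsilon$ at these points. Let $\mu$ be the average of the uniform probability measure on the cube and the symmetrization of the density $\sum_t|\psi(t)|\,\kappa(x-x(t))$.

Let $p\in M_0$ be a sum of $n<\binom mk$ ridge functions. It is symmetric Lebesgue-almost everywhere on the cube. So $\tilde p=p*\kappa$ is symmetric on $U=(-\frac34,\frac34)^d$, and it has the form $\sum_{j\le n}\phi_j(w_j\cdot x)$ with smooth $\phi_j$.

For $I\subset[m]$ with $|I|=k$, consider on $U$ the function
$$p_I=\prod_{h\in I}(\partial_{2h-1}-\partial_{2h})\,\tilde p.$$
All of these lie in the span of the $n$ functions $\phi_j^{(k)}(w_j\cdot x)$. By symmetry, either all of them vanish or none does. The exchange of $x_{2h-1}$ and $x_{2h}$ changes the sign of $p_I$ if $h\in I$ and fixes it otherwise. Hence nonzero functions $p_I$ would be linearly independent, which is impossible as $n<\binom mk$. So they all vanish.

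It follows that all mixed derivatives of $\tilde p(x(t))$ in $k$ distinct variables vanish on $[0,1]^m$. Its restriction to $\{0,1\}^m$ therefore has degree less than $k$. As $|p-g^o|$ is symmetric almost everywhere, Lemma 4.1 gives
$$\|p-g^o\|\ge\frac12\Big|\sum_t\psi(t)\,(g^o*\kappa-\tilde p)(x(t))\Big|\ge\frac12(\psi(0)-2\varepsilon)>\varepsilon.\qquad□$$

The upper bound transfers to Barron's class [3]. Call a Borel function $\phi:\mathbb R\to[0,1]$ *sigmoidal* if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$.

**Theorem 7.2** *Let $\phi$ be sigmoidal, $\mu$ be exchangeable on $[-1,1]^d$, and $3\le L\le d$. Let $g^o\in M_0$ have the form*
$$g^o(x)=\int\cos(w\cdot x+\theta)\,d\lambda(w,\theta),\qquad\int(1+|w|_1)\,d|\lambda|\le V.$$
*Then there is an everywhere symmetric network $\sum_{j\le n}a_j\phi(w_j\cdot x+b_j)$ within $Ve^{-L}$ of $g^o$, with $n$ as in (5.5).*

**Proof.** Assume $V=1$ and put $\varepsilon=e^{-L}$. In the proof of Theorem 5.5, we may take $g=\sum c_j\cos(w_j\cdot x+\theta_j)$ with $\sum|c_j|(1+|w_j|_1)\le1$. Construct $f$ as there.

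Let $\tilde f$ be the convolution of $f$ with a centered Gaussian of covariance $\eta^2I$, where $\eta=\varepsilon/4$. Convolution multiplies the coefficient of frequency $w$ by $e^{-\eta^2|w|_2^2/2}$. It changes $Sg$ by at most $\eta$, so $\|\tilde f-g^o\|\le3\varepsilon/4$. The absolute coefficients of $\tilde f$ with respect to $F_K$, weighted by $1+|w|_1$, sum to at most $B(1+\sqrt d/\eta)$.

On the cube, $\cos(w\cdot x+\theta)$ has variation at most $1+2|w|_1$ with respect to the units $\phi(tw\cdot x+b)$, $t,b\in\mathbb R$. This is the usual approximation by step functions [3]. Multiples of a $K$-flat vector are $K$-flat. So $\tilde f$ has variation at most $2B(1+\sqrt d/\eta)$ with respect to symmetrized units with $K$-flat weights. Apply Theorem 2.1 with error $\varepsilon/8$, and expand each symmetrized unit into at most $d^K$ units. □

The function $g^*$ satisfies the hypothesis with $V=1+\pi d$. Hence, for polynomially bounded $V\ge1+\pi d$ and a fixed error at most $e^{-3}$, the worst-case number of units in a symmetric sigmoidal network is $\exp(d^{1/2+o(1)})$.

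## 8 Discussion

Bounded variation of an argminimum does not by itself make the extended Ritz method efficient. A linear symmetry constraint can raise the number of terms from a constant to $d^{\Theta(\sqrt d)}$. This is superpolynomial, but it is far below the $d!$ terms of direct symmetrization.

The lower bounds count individual terms, as the extended Ritz method does. They do not apply if a whole orbit of terms counts as one unit, or if the inputs are sorted first. They also use specially chosen exchangeable measures, and we make no such claim for Lebesgue measure.

The dependence on the accuracy is not completely determined. For $3\le L\le\sqrt d$, our results give
$$c\sqrt{dL}\,\log d\le\log N(d,e^{-L},0)\le C\sqrt{dL}\,(\log L)^{3/2}\log d.$$
The factor $(\log L)^{3/2}$ comes only from Lemma 5.3, and we do not know whether it can be removed.
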